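# Understanding Which Neurons Stochastic Adam Prunes: Sharp Firing-Rate Thresholds under $L_2$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks trained by Adam with $L_2$ regularization lose many of their neurons, at regularization strengths where SGD loses none. Mehta, Kim and Theobalt hypothesized in 2019 that the regularizer removes neurons that fire too rarely, and asked why Adam differs from SGD and from decoupled weight decay. We prove that Adam prunes rarely firing neurons in networks of any size, and we determine how rare is too rare. Let $\rho$ be the regularization strength divided by a bound on the neuron's gradient-to-weight ratio, and let $\delta=1-\beta_2$. For every order of the data, one firing keeps a neuron alive for at most about $(2/\delta)\log(\delta/\rho)$ steps when $\rho\ll\delta$, and the leading constant is optimal. Under random sampling we find the critical firing rate up to a factor $1+o(1)$ as $\beta_2\to1$. It is $\rho+\delta/2$ for moderate regularization and decreases only logarithmically as $\rho\to0$. The critical rate is $\rho$ for SGD and zero for AdamW. Adam therefore removes neurons that the minimizer of its own objective keeps.

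## 1 Introduction

Adam (Kingma and Ba, 2015) is often run with an $L_2$ penalty added to the loss. Yaguchi et al. (2018) and Mehta et al. (2019) independently found that this combination deletes whole neurons. In one CIFAR-10 experiment of Mehta et al., Adam with penalty $10^{-4}$ removes about 70% of the filters, while SGD with the same penalty removes none. The effect is weaker or absent for AdamW (Loshchilov and Hutter, 2019).

Mehta et al. proposed that *selective* neurons, which are active on few examples, are pruned because the regularizer acts on them at every step and the loss does not. They asked what causes the disparity with SGD and with decoupled decay, and supported their answer by experiments. Yaguchi et al. analyzed the decay of a weight whose loss gradient is identically zero. They observed, without proof, that the decay persists for neurons that are not completely inactive.

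An analysis of inactive neurons cannot decide the question, because every method with weight decay eventually removes them. What matters is the fate of a neuron that still fires. Adam normalizes its rare loss gradients as well as its penalty gradients, so it is not clear which prevails.

We settle this using an idea of Tang et al. (2025), who studied generalization in a signal-plus-noise model. They observed that when an epoch is long, Adam's moments forget an example before it returns. The normalized penalty then erases the weights on that example's noise patch. We apply this mechanism to whole neurons, without a data model, and compute its exact strength.

Our contributions are as follows.

- Theorem 4.1 bounds the weights of any neuron by a counter that gains $K$ at each firing and loses $1$ at each step. The value $K$ is logarithmic in the inverse regularization strength. Theorem 4.2 shows that its leading term is exact. Corollary 4.3 deduces a width-independent bound on the number of surviving neurons in a sparsely activated layer.
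- Theorem 4.4 gives the critical firing rate under random sampling. Below it, every neuron in every network is pruned. Above it, a neuron in an explicit two-layer network survives.
- Theorems 4.5 and 4.6 give the corresponding thresholds for SGD and AdamW. Corollary 4.7 shows that they can keep exponentially more neurons than Adam on the same problem.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 outlines the arguments, and Section 6 discusses their scope. Complete proofs are in Appendices A and B.

**Notation.** We write $[z]_+=\max\{z,0\}$, and $\boldsymbol\theta[i]$ for a coordinate of a vector. Time intervals such as $[s,T)$ contain integers only. Logarithms are natural, and $0^0=1$.

## 2 Related Work

**Implicit sparsity.** Weight decay on a ReLU neuron acts as a group-sparse penalty at the level of the objective (Parhi and Nowak, 2023). Gradient noise at large learning rates can also collapse neurons (Chen et al., 2023). The effect proved here differs from both: it removes neurons that the objective keeps, and it persists as the learning rate vanishes. Sager et al. (2026) relate unused neurons to a credit signal that is small relative to the decay term, and confirm the gap between Adam and AdamW in a language model. Galanti et al. (2022) use forgetting to bound the approximate rank of SGD's weight matrices independently of width. Their bound is inversely proportional to the regularization strength, whereas our neuron count is logarithmic in it.

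**Adam with rare gradients.** Reddi et al. (2018) showed that Adam underweights rare large gradients. Tang et al. (2025) obtain erasure of sample-specific coordinates when the epoch length is at least logarithmic in the inverse stability constant. Kar (2026) shows that the decay of the second moment lowers the equilibrium probability of a rare token, with a closed form for periodic arrivals. Our drift calculations in Appendix B.3 are of the same kind, with the penalty in place of the softmax probability. The mean drift itself is the Adam vector field of Dereich and Jentzen (2024). Our main addition is the matching pruning bounds, which hold along the entire trajectory of an arbitrary network.

**Frequent-item counting.** Our counter follows the queueing recursion of Lindley (1952). It resembles the streaming algorithms of Misra and Gries (1982) and Manku and Motwani (2002). The harmonic sum in the proof of Corollary 4.3 is adapted from the space analysis of the latter.

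## 3 Problem Setup

**Network model.** We use only one property of a neuron.

**Definition 3.1.** A *neuron with gain $L$* is a group of parameters $\boldsymbol\theta\in\mathbb R^d$, with indicators $X_t\in\{0,1\}$, whose mini-batch loss gradient $\mathbf G_t$ satisfies
$$\|\mathbf G_t\|_\infty\le L\,X_t\,\|\boldsymbol\theta_t\|_\infty\qquad(t\ge0).\tag{1}$$
The neuron *fires* at step $t$ if $X_t=1$. We write $M_t=\|\boldsymbol\theta_t\|_\infty$ and $N[s,T)=\sum_{s\le t<T}X_t$.

Consider a unit $\mathbf a\,\sigma(\langle\mathbf w,\mathbf h\rangle)$ in any layer, where $\sigma(z)=[z]_+$, $\sigma'(0)=0$, and the bias is included in $\mathbf w$. Let $\boldsymbol\psi$ be the gradient of an example's loss with respect to the unit's vector output. The gradients in $\mathbf w$ and $\mathbf a$ are
$$\sigma'(\langle\mathbf w,\mathbf h\rangle)\langle\mathbf a,\boldsymbol\psi\rangle\mathbf h\qquad\text{and}\qquad\sigma(\langle\mathbf w,\mathbf h\rangle)\boldsymbol\psi .$$
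So (1) holds for $\boldsymbol\theta=(\mathbf w,\mathbf a)$ and $L=\sup\|\mathbf h\|_1\|\boldsymbol\psi\|_1$, where $X_t$ indicates that some example in the batch activates the unit. For two-layer networks with bounded inputs and a Lipschitz loss, $L$ is known in advance. In pathwise statements about deeper networks, one may take the maximum over the run.

**Training algorithms.** Adam with penalty $\lambda$ uses $\mathbf g_t=\mathbf G_t+\lambda\boldsymbol\theta_t$ and the entrywise updates
$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,\quad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf g_t^2,\quad \boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\frac{\eta\,\mathbf m_t}{\sqrt{\mathbf v_t}+\epsilon},$$
with $\mathbf m_{-1}=\mathbf v_{-1}=\mathbf 0$. Like Tang et al. (2025), we omit bias correction. AdamW uses $\mathbf g_t=\mathbf G_t$ and also subtracts $\eta\lambda\boldsymbol\theta_t$. SGD subtracts $\eta(\mathbf G_t+\lambda\boldsymbol\theta_t)$.

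Throughout, $0\le\beta_1\le\beta_2$, $\ 1/2\le\beta_2<1$, $\ 0<\lambda\le L$ and $\eta,\epsilon>0$. The batch size is $B$. We set
$$\rho=\frac\lambda L,\qquad \delta=1-\beta_2,\qquad \tau=\frac{2}{\log(1/\beta_2)},\qquad \Delta=\frac{\eta}{\sqrt\delta}.$$
Then $\sqrt{\beta_2}=e^{-1/\tau}$ and $1\le\delta\tau\le2$, and $\delta\tau\to2$ as $\delta\to0$.

For random sampling, let $(\mathcal F_t)$ be a filtration to which $(X_t,\mathbf G_t)$ is adapted, with $\boldsymbol\theta_0$ measurable in $\mathcal F_{-1}$. The *firing rate* is $p_t=\Pr(X_t=1\mid\mathcal F_{t-1})$. If examples are drawn independently and a fraction $\pi_t$ of them activates the neuron, then $p_t=1-(1-\pi_t)^B\le B\pi_t$.

**Data model for the lower bounds.**

**Definition 3.2 (Test problem).** The examples are $(\mathbf e_j,y_j)$ for $j=1,\dots,n$, with $y_j\in\{\pm1\}$. The network is $f(\mathbf x)=\sum_j a_j\sigma(w_j\mathbf x[j])$, the loss is $\log(1+e^{-yf})$, and initially $w_j=y_ja_j=2$. We follow one neuron $j$ under either of two schemes.

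- **(C)** A fixed partition into $P=n/B$ batches is visited cyclically. Here $p=1/P$.
- **(I)** $B=1$, and example $j$ is drawn with probability $p$ independently at each step.

All three algorithms preserve the identity $w_j=y_ja_j=:\theta$. With $X_t$ indicating that example $j$ is in the batch,
$$G_t=-X_t\,\varphi(\theta_t),\qquad \varphi(x)=\frac{2L[x]_+}{1+e^{x^2}},\qquad L=\frac1{2B},$$
so (1) holds. For $\theta\ge0$ the neuron contributes $2Lp\log(1+e^{-\theta^2})+\lambda\theta^2$ to the regularized objective. The minimizer is nonzero exactly when $p>\rho$.

For $x\in(0,1]$, we say that the neuron *survives at level $x$* if there are $c,\eta_0>0$ such that the following holds for all $\eta\le\eta_0$. Under (C), $\theta_t\ge x$ for all $t$. Under (I), $\Pr(\min_{t\le T}\theta_t<x)\le Te^{-c/\eta}$ for all $T$.

## 4 Main Results

We call a neuron pruned when its weights fall to a level that vanishes with $\eta$ and $\epsilon/\lambda$.

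### 4.1 Theoretical Results for Adam

The first theorem is deterministic and allows any order of the data.

**Theorem 4.1 (Pruning in any order).** Fix $\gamma\in(0,1]$ and put
$$K=(1+\gamma)\,\tau\log\Big(1+\frac{2\delta}{\rho}\Big)+\frac{73}{\delta},\qquad R=\frac\epsilon\lambda+\frac{19\,\eta}{\gamma\,\delta^{3/2}},\qquad \mu=\frac{\eta\sqrt\delta}{12}.$$
Let $Q_0=M_0/\mu$ and $Q_{t+1}=[Q_t+KX_t-1]_+$. Every neuron with gain $L$ trained by Adam satisfies:

- $M_T\le R+\mu Q_T$ for all $T$.
- The number of steps $t\in[1,T]$ with $M_t>R$ is at most $Q_0+K\,N[0,T)$.
- If it fires at most $\bar N$ times in each epoch of $P$ steps and $\bar NK<P$, then $M_T\le R+2\mu\bar NK$ for all $T\ge Q_0/(1-\bar NK/P)$.

Each firing thus pays for at most $K$ steps above the level $R$, however useful the neuron is. The next theorem shows that $K$ cannot be substantially reduced.

**Theorem 4.2 (Survival in cyclic order).** In the test problem under (C), if $P\le\tau\log\frac1{2\rho\tau}$, then every neuron trained by Adam survives at level $1$.

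For $\delta/\rho\ge e$, take $\gamma=1/\log(\delta/\rho)$. The two theorems then place the critical interval between firings at $\tau(\log(\delta/\rho)+O(1))$, with an absolute constant in the $O(1)$.

**Corollary 4.3 (Number of surviving neurons).** Suppose all neurons of a layer have gain $L$ and each example activates at most $k$ of them. Let $W_t$ be the number of them with $M_t>R$. Then, whatever the width and the sample size,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TW_t\le kBK .$$
Moreover, $W_T\le kBK(3+\log T)$ for every $T\ge1$ that is at least twice the largest $Q_0$ in the layer.

The hypothesis on $k$ holds by design for top-$k$ layers. The test problem has $k=1$, so Theorem 4.2 shows that the first bound is tight to leading order.

Random sampling occasionally leaves long gaps between firings, and this raises the threshold. Define
$$\ell=\log\frac{\sqrt\delta}{\rho},\qquad \Lambda=\log\frac{\ell}{\sqrt\delta},\qquad p_*=\rho+\frac1\tau\min\Big\{1,\frac\Lambda\ell\Big\}.$$

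**Theorem 4.4 (Sharp threshold under random sampling).** For all $\beta_1\in[0,1)$ and $\gamma\in(0,1)$ there is $\delta_0>0$ such that the following holds for Adam whenever $\delta\le\delta_0$ and $0<\rho\le\delta^{2/3}$.

- **(a) Pruning.** There are $c,C>0$, depending only on $\beta_1,\beta_2,\rho,\gamma$, with this property. For every neuron with gain $L$, all $0\le t_0<T$ and all $\alpha\in(0,1)$, with probability at least $1-\alpha$, either $p_t>(1-\gamma)p_*$ for some $t\in[t_0,T)$, or
$$M_T\le\big[M_{t_0}-c\eta(T-t_0)\big]_++C\Big(\eta\log\frac{2dT}\alpha+\frac\epsilon\lambda\Big).\tag{2}$$
- **(b) Survival.** Let $x=\sqrt{\log(1+\gamma)}$ and $\epsilon\le\lambda x$. In the test problem under (I), if $p\ge(1+\gamma)p_*$, then the neuron survives at level $x$.

The threshold has three regimes.

| Regularization | Critical rate $p_*$ |
|---|---|
| $\delta\le\rho\le\delta^{2/3}$ | $\sim\rho+\delta/2$ |
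| $\rho=\delta^a$ with $a>1$ fixed | $\sim\delta/(4a-2)$ |
| $\rho\to0$ with $\delta$ fixed | $\sim\log\log(1/\rho)\,/\,(\tau\log(1/\rho))$ |

For $\beta_2=0.999$ and $\rho=10^{-8}$, the formula evaluates to about $2\times10^{-4}$. Since $p_t\le B\pi_t$, part (a) applies to every neuron that stays active on at most a fraction $(1-\gamma)p_*/B$ of the examples.

### 4.2 Theoretical Results for SGD and AdamW

For SGD, the threshold is the one dictated by the regularized objective.

**Theorem 4.5 (SGD).**

- If $\eta\lambda\le1$, every neuron with gain $L$ satisfies $M_T\le M_0\exp\big(\eta L(N[0,T)-\rho T)\big)$.
- In the test problem under (C) or (I), the neuron survives at every level $x\in(0,1]$ with $1+e^{x^2}<2p/\rho$. Such a level exists whenever $p>\rho$.

For AdamW, no positive firing rate forces pruning.

**Theorem 4.6 (AdamW).** In the test problem under (C) or (I), let $p>0$ be arbitrary, let $x=\min\{1,p/(4\lambda)\}$ and let $\epsilon\le Lx/2$. Then the neuron survives at level $x$.

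**Corollary 4.7 (Exponential separation).** Consider the test problem under (C), with $\epsilon\le1/(4B)$ and
$$BK<n\le\frac1{4\lambda}.$$
Under SGD and AdamW, all $n$ neurons survive at level $1$. Under Adam, all of them eventually stay below $R+2\mu K$.

With the other parameters fixed, $BK=O(\log(1/\lambda))$. So Adam can maintain only logarithmically many neurons on this problem, while the other two methods maintain order $1/\lambda$.

## 5 Proof Outline of the Main Results

The time between two firings has two stages.

**Stage I: Forgetting.** The firing dominates $\mathbf v_t$, so the normalized penalty is small. Since $\sqrt{\mathbf v_t}$ shrinks by a factor $e$ every $\tau$ steps, this stage has logarithmic length.

**Stage II: Erasure.** The normalized penalty moves the weights toward zero at a speed that does not depend on $\lambda$.

To make this precise, let
$$b=\frac{\beta_1}{\sqrt{\beta_2}},\qquad\omega=\frac{1-\beta_1}{1-b},\qquad\tau'=(1+\gamma)\tau,$$
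$$S_t=\sum_{k=0}^te^{-2k/\tau'}X_{t-k},\qquad \bar X_t=(1-\beta_1)\sum_{k\ge0}b^kX_{t-k}.$$
In $\bar X_t$ we use the convention $X_s=1$ for $s<0$. Call step $t$ *clear* if $4\delta^2S_t\le\rho^2$. Clear steps form Stage II.

**Lemma 5.1 (Erasure).** If $M_t\ge R_0:=\epsilon/\lambda+6\Delta/(\gamma\delta)$, then
$$M_{t+1}\le M_t+3\Delta\bar X_t-\mu\,\mathbf 1\{t\text{ is clear}\}.$$

**Lemma 5.2 (Forgetting).** Let $K_0=\lceil\tau'\log(1+2\delta/\rho)\rceil$. For all $t_0\le T$ there is $s\in[0,t_0]$ such that $[t_0,T)$ contains at least $T-s-K_0N[s,T)$ clear steps.

These two lemmas give Theorem 4.1. For the exact threshold under random sampling, the decay during Stage I also matters. We therefore compare the growth caused by one firing with the expected decay before the next. Our bounds on these two quantities depend on the current second moment through a common factor. This yields a criterion that involves neither the gradient sizes nor the history.

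**Lemma 5.3 (Pruning criterion).** Let $p\in(0,1)$ and
$$f_j=\frac{(1-\beta_1^j)\,\rho}{\sqrt{\beta_2^j+\rho^2/\delta}},\qquad F(p)=\sum_{j\ge1}(1-p)^jf_j .$$
If $F(p)>\omega$, then the conclusion of Theorem 4.4(a) holds with $p$ in place of $(1-\gamma)p_*$. The constants depend only on $\beta_1,\beta_2,\rho,p$.

This lemma does not require $\delta$ to be small.

For survival, write the update in the test problem as $\theta_{t+1}=\theta_t+\eta U_t$. Extend $(X_t)$ to all $t\in\mathbb Z$, periodically or independently. Let $\bar U_t$ be the update obtained from this infinite past when $\theta$ is frozen at $x$. Let $D(x)$ be its average over a period under (C), or its expectation under (I).

**Lemma 5.4 (Averaging).** For each of the three algorithms and each $x\in(0,1]$, if $D(x)>0$, then the neuron survives at level $x$.

Theorem 4.4 follows by showing that $F(p)>\omega$ below $p_*$ and $D(x)>0$ above it.

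## 6 Conclusion and Limitation

We determined the firing rate below which Adam with $L_2$ regularization must prune a neuron, in arbitrary order and under random sampling. For weak regularization this rate is governed mainly by $1-\beta_2$. It lies far above the rate at which the regularized objective, SGD or AdamW gives the neuron up.

The thresholds are sharp for the class of neurons with gain $L$. A particular neuron with weak or conflicting gradients may be pruned at a higher firing rate. We therefore do not claim that this mechanism accounts for all the sparsity seen in experiments. We also do not explain why neurons become selective, which Mehta et al. (2019) list as a separate open question. Finally, we assume a constant learning rate and activations with an exactly flat region, and we have not optimized the dependence of $R$ on $\delta$.

## Appendix A. Preliminaries

When a coordinate is fixed, we drop its index. Let
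$$c_{s,t}=\frac{(1-\beta_1)\beta_1^{t-s}g_s}{\sqrt{v_t}+\epsilon},$$
so that Adam's step at time $t$ is $-\eta\sum_{s\le t}c_{s,t}$. Reversing the sign of a coordinate and of its gradients leaves the recursion unchanged. The following estimates are standard.

**Lemma A.1.**

1. $|m_t|\le\sqrt{v_t/\delta}$. Hence an Adam step changes each coordinate, and $M_t$, by at most $\Delta$.
2. $|c_{s,t}|\le(1-\beta_1)b^{t-s}|g_s|/\sqrt{v_s}$ and $|g_s|/\sqrt{v_s}\le\delta^{-1/2}$, where $0/0=0$.
3. $\omega\le2$, and $(1-\beta_1)\sum_{s<t_0}\sum_{t\ge t_0}b^{t-s}\le4/\delta$ for every $t_0$.

*Proof.* Since $\beta_1\le\beta_2$, we have $b^2\le\beta_1$. Cauchy–Schwarz gives $m_t^2\le(1-\beta_1)^2(1-b^2)^{-1}v_t/\delta\le v_t/\delta$. Part 2 follows from $v_t\ge\beta_2^{t-s}v_s$ and $v_s\ge\delta g_s^2$. For part 3, $\omega\le(1-\beta_1)/(1-\sqrt{\beta_1})\le2$, and the weighted double sum equals $\omega^2b/(1-\beta_1)\le4/\delta$. ∎

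**Lemma A.2.** Suppose $|\xi_s|\le A$, each $\xi_s$ is $\mathcal F_{s+J}$-measurable, and $\mathbb E[\xi_s\mid\mathcal F_{s-1}]\le-\kappa<0$. A sum over $l$ consecutive indices satisfies
$$\Pr\Big(\sum\xi_s\ge-\frac{\kappa l}2\Big)\le(J+1)\exp\Big(-\frac{\kappa^2l}{32A^2(J+1)^2}\Big).$$

*Proof.* Within each residue class modulo $J+1$, the variables $\xi_s-\mathbb E[\xi_s\mid\mathcal F_{s-1}]$ are martingale differences bounded by $2A$. On the stated event, some class has centered sum at least $y=\kappa l/(2(J+1))$. By Azuma's inequality (Azuma, 1967), a sum of at most $l$ such differences reaches $y$ with probability at most $\exp(-y^2/(8lA^2))$. Take a union bound. ∎

## Appendix B. Proofs

### B.1 Pruning in Arbitrary Order

**Proof of Lemma 5.1.** If $\bar X_t\ge1/2$, the claim follows from $M_{t+1}\le M_t+\Delta$ and $\mu\le\Delta/2$. So assume $\bar X_t<1/2$.

Fix a coordinate attaining $M_{t+1}$, with its sign chosen so that $\theta_{t+1}=M_{t+1}$. By Lemma A.1, $\theta_{t-k}\ge M_t-(k+2)\Delta$.

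Split $m_t=m'+m''$ into the contributions of firing and non-firing steps. Lemma A.1 gives $\eta|m'|/(\sqrt{v_t}+\epsilon)\le\Delta\bar X_t$. Non-firing steps have $g_s=\lambda\theta_s$, and their total momentum weight is at least $1-\bar X_t>1/2$. Hence
$$m''\ge\lambda\Big(\frac{M_t}2-\Delta\Big(2+\frac{\beta_1}{1-\beta_1}\Big)\Big)\ge\lambda\Big(\frac{M_t}2-\frac{3\Delta}{2\delta}\Big)\ge\frac{\lambda M_t}4 .$$
Therefore
$$M_{t+1}\le M_t+\Delta\bar X_t-\frac{\eta\lambda M_t}{4(\sqrt{v_t}+\epsilon)}.\tag{3}$$
This proves the claim when $t$ is not clear.

Now let $t$ be clear. We have $M_{t-k}\le M_te^{k\Delta/M_t}$ and $\Delta/M_t\le\gamma\delta/6\le1/\tau-1/\tau'$. So $\beta_2^kM_{t-k}^2\le M_t^2e^{-2k/\tau'}$. Also $g_s^2\le M_s^2(\lambda^2+4L^2X_s)$, and $\delta\sum_ke^{-2k/\tau'}\le\delta/(1-\sqrt{\beta_2})\le2$. Thus
$$v_t\le\lambda^2M_t^2\Big(2+\frac{4\delta S_t}{\rho^2}\Big)\le\lambda^2M_t^2\Big(2+\frac1\delta\Big)\le\frac{2\lambda^2M_t^2}\delta .$$
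Since $\epsilon\le\lambda M_t$, we get $\sqrt{v_t}+\epsilon\le3\lambda M_t/\sqrt\delta$. The term subtracted in (3) is then at least $\mu$. ∎

**Proof of Lemma 5.2.** Let $Z_t=4\delta^2S_t/\rho^2$ and $h_t=\frac{\tau'}2\log\max\{1,Z_t\}$, with $Z_{-1}=0$. Step $t$ is clear exactly when $h_t=0$. From $Z_t=e^{-2/\tau'}Z_{t-1}+(2\delta/\rho)^2X_t$ we get
$$\max\{1,Z_t\}\le\max\{1,e^{-2/\tau'}Z_{t-1}\}\,\big(1+(2\delta/\rho)^2X_t\big),$$
so $h_t\le[h_{t-1}-1]_++K_0X_t$. Hence $h_t\le\bar h_t$, where the integers $\bar h_t$ are defined by $\bar h_{-1}=0$ and $\bar h_t=[\bar h_{t-1}-1]_++K_0X_t$.

Let $s\in[0,t_0]$ be largest with $\bar h_{s-1}=0$. The case $T=s$ is trivial. Otherwise, summing the recursion gives
$$\bar h_{T-1}=K_0N[s,T)-\#\{t\in[s,T-1):\bar h_t>0\}.$$
So at most $K_0N[s,T)$ steps in $[s,T)$ have $\bar h_t>0$. All the other steps are clear. They lie in $[t_0,T)$, because $\bar h_t>0$ on $[s,t_0)$ by the choice of $s$. ∎

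**Proof of Theorem 4.1.** Unrolling the counter gives
$$Q_T=\max\Big\{Q_0+KN[0,T)-T,\ \max_{1\le s\le T}\big(KN[s,T)-(T-s)\big)\Big\}.\tag{4}$$

For the first claim, assume $M_T\ge R_0$, since otherwise it is trivial. Let $t_0$ be smallest with $M_t\ge R_0$ on $[t_0,T]$. Lemma A.1 gives $\sum_{t_0\le t<T}\bar X_t\le2N[t_0,T)+4/\delta$. Sum Lemma 5.1 over $[t_0,T)$ and take $s$ from Lemma 5.2. Since $K_0+6\Delta/\mu=K_0+72/\delta\le K$,
$$M_T\le M_{t_0}+\frac{12\Delta}\delta+\mu\big(KN[s,T)-(T-s)\big).$$
If $t_0=0$, then $s=0$ and $M_0=\mu Q_0$. If $t_0>0$, then $M_{t_0}\le R_0+\Delta$. In both cases the claim follows from (4) and $R_0+\Delta+12\Delta/\delta\le R$.

For the second claim, $M_t>R$ implies $Q_t>0$. Now sum the inequality $Q_{t+1}\le Q_t+KX_t-\mathbf 1\{Q_{t+1}>0\}$.

For the third claim, insert $N[s,T)\le\bar N((T-s)/P+2)$ into (4). ∎

**Proof of Corollary 4.3.** At most $kB$ neurons fire at each step. Summing the second claim of Theorem 4.1 over the layer gives the first bound.

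For the second bound, suppose $Q_T>0$ and $T\ge2Q_0$. By (4) there are two possibilities.

- $N[0,T)>T/(2K)$. This holds for at most $2kBK$ neurons.
- $N[s,T)>(T-s)/K$ for some $s<T$, and so $\sum_{t<T}X_t/(T-t)>1/K$. These sums total at most $kB(1+\log T)$ over the layer, so this holds for at most $kBK(1+\log T)$ neurons. ∎

### B.2 Pruning under Random Sampling

**Proof of Lemma 5.3.** Let $E$ be the event that $p_t\le p$ on $[t_0,T)$.

*Step 1: coupling.* Add an independent uniform variable $V_t$ on $[0,1]$ to the filtration at each time $t$. If $p_t\le p$, set $X'_t=\max\{X_t,\mathbf 1\{V_t\le(p-p_t)/(1-p_t)\}\}$. Otherwise set $X'_t=\mathbf 1\{V_t\le p\}$.

Then $X'_t,X'_{t+1},\dots$ are independent Bernoulli$(p)$ variables, independent of $\mathcal F_{t-1}$. Call $t$ *marked* if $X'_t=1$. On $E$, unmarked steps in $[t_0,T)$ have $\mathbf G_t=\mathbf 0$.

*Step 2: concentration.* Choose $\zeta\in(0,1/4)$ and $J$ such that
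$$\kappa:=(1-3\zeta)\sum_{j=1}^J(1-p)^jf_j-\omega>0 .$$
Divide $[t_0,T)$ into consecutive windows of length $H$, leaving a shorter remainder. Fix a window $I=[t_1,t_1+H)$ and a coordinate, and let $M=M_{t_1}$.

For $s\in I$, let $z_s$ be $\sqrt{v_s}/((1+\zeta)LM)$ clipped to $[\sqrt\delta,4]$, with $z_s=4$ if $M=0$. Define
$$Y_s=(1-3\zeta)\sum_{j=1}^Jf_j\,\mathbf 1\{X'_{s+1}=\dots=X'_{s+j}=0\},\qquad \xi_s=\frac{X'_s(\omega-Y_s)}{z_s}.$$
The variables $\xi_s$ are bounded and $\mathcal F_{s+J}$-measurable. We have $\mathbb E[\xi_s\mid\mathcal F_s]=-\kappa X'_s/z_s$, so $\mathbb E[\xi_s\mid\mathcal F_{s-1}]\le-\kappa p/4$.

Put $c=\min\{1,\kappa p/16\}$ and $H=\lceil C_0\log(2dT/\alpha)\rceil$. Take $C_0$ large, and in particular large enough that $H\ge1/\delta$. By Lemma A.2 and a union bound, with probability at least $1-\alpha$ every window and coordinate satisfy
$$\sum_{t_1\le s<t_1+H-J}\xi_s+\frac{4}{\delta^{3/2}}+\frac{J\omega}{\sqrt\delta}\le-cH.\tag{5}$$
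Assume $E$ and (5) from now on.

*Step 3: one window.* Suppose $M\ge R_1:=(4H\Delta+\epsilon/\lambda)/\zeta$. We show that $M_{t_1+H}\le M-c\eta H$.

A coordinate with $|\theta_{t_1}|<M-2H\Delta$ ends with absolute value below $M-H\Delta\le M-c\eta H$. So consider a coordinate with $\theta_{t_1}\ge M-2H\Delta$, after a sign change if needed. Throughout the window, including its endpoint,
$$(1-\zeta)M\le\theta_t\le M_t\le(1+\zeta)M,\qquad\epsilon\le\zeta\lambda M.$$
For $s\in I$ and $k\ge0$ we have $|g_{s-k}|\le2L((1+\zeta)M+k\Delta)$. Minkowski's inequality and $\sum_k\delta\beta_2^kk^2\le2/\delta^2$ give
$$\sqrt{v_s}\le2L\big((1+\zeta)M+\sqrt2\,\Delta/\delta\big)\le4(1+\zeta)LM.$$
So the upper clipping is inactive, and $\sqrt{v_s}\le(1+\zeta)LMz_s$.

The displacement over the window, divided by $\eta$, is $-\sum_{t\in I}\sum_{s\le t}c_{s,t}$. Its terms fall into three groups.

- *Steps $s<t_1$.* By Lemma A.1 they contribute at most $4\delta^{-3/2}$ in total.
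- *Marked steps $s\in I$.* Since $\theta_s>0$, we have $-g_s\le(1+\zeta)LM$. By Lemma A.1, each such step contributes at most
$$\omega\min\{\delta^{-1/2},\,(1+\zeta)LM/\sqrt{v_s}\}=\omega/z_s .$$
- *Unmarked steps in $I$.* Their gradients lie in $[(1-\zeta)\lambda M,(1+\zeta)\lambda M]$, so all their terms are negative.

To quantify the last group, suppose $s\in I$ is marked and $s+1,\dots,s+j\in I$ are unmarked. These $j$ gradients contribute at least $(1-\beta_1^j)(1-\zeta)\lambda M$ to $m_{s+j}$. Using $z_s^2\ge\delta$,
$$\sqrt{v_{s+j}}+\epsilon\le(1+2\zeta)LM\sqrt{\beta_2^jz_s^2+\rho^2}\le(1+2\zeta)LMz_s\sqrt{\beta_2^j+\rho^2/\delta}.$$
So their contribution at time $s+j$ is at most $-(1-3\zeta)f_j/z_s$. Distinct pairs $(s,j)$ give distinct times, so no term is counted twice.

Adding the three groups bounds the displacement by $\eta$ times the left side of (5). The term $J\omega/\sqrt\delta$ covers marked steps among the last $J$. This proves the claim.

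*Step 4: iteration.* A window that starts below $R_1$ ends below $R_1+H\Delta$. By induction, $M_{t_0+kH}\le\max\{M_{t_0}-c\eta kH,\ R_1+H\Delta\}$. Accounting for the remainder,
$$M_T\le[M_{t_0}-c\eta(T-t_0)]_++R_1+3H\Delta,$$
which is (2). ∎

**Proof of Theorem 4.4(a).** All limits are as $\delta\to0$, with $\beta_1$ and $\gamma$ fixed. They are uniform in $\rho\le\delta^{2/3}$, because $\ell\ge\frac16\log(1/\delta)$ and, for small $\delta$, $\Lambda\ge\frac12\log(1/\delta)$. Note that $\omega\to1$ and $p_*\to0$. Also
$$\rho=\sqrt\delta\,e^{-\ell}\quad\text{and}\quad\delta/\ell=\sqrt\delta\,e^{-\Lambda},\qquad\text{so}\qquad\Lambda\ge\ell\iff\rho\ge\delta/\ell.\tag{6}$$

Let $p=(1-\gamma)p_*$ and $q=-\log(1-p)$. For small $\delta$, $q\le(1-3\gamma/4)p_*$. Put
$$\tilde F=\sum_{j\ge0}e^{-qj}\tilde f_j,\qquad \tilde f_j=\frac{\rho\,e^{j/\tau}}{\sqrt{1+e^{2j/\tau-2\ell}}}.$$
Since $f_j=(1-\beta_1^j)\tilde f_j$, we have $F(p)\ge\tilde F-\rho/(1-b)=\tilde F-o(1)$. By Lemma 5.3, it suffices to show that $\tilde F\ge(1-o(1))/(1-\gamma/2)$.

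*Case $\Lambda\ge\ell$.* Here $1/\tau-q\ge\gamma/(2\tau)-(1-\gamma/2)\rho$, and
$$\tilde F\ge(1-o(1))\,\rho\sum_{0\le j\le\tau\ell/2}e^{j(1/\tau-q)}.$$
If $\rho\tau\ge\gamma/4$, use $1/\tau-q\ge-(1-\gamma/2)\rho$ and compare the sum with an integral. This gives $\tilde F\ge(1-o(1))(1-e^{-\gamma\ell/16})/(1-\gamma/2)$.

If $\rho\tau<\gamma/4$, then $1/\tau-q\ge\gamma/(4\tau)$. At least $\tau\ell/5$ terms have $j\ge\tau\ell/4$, and $\rho\tau\ell\ge1$ by (6). So $\tilde F\ge(1-o(1))e^{\gamma\ell/16}/5\to\infty$.

*Case $\Lambda<\ell$.* By (6), $\rho<2/(\tau\ell)=o(\Lambda/(\tau\ell))$. Hence $q\le(1-\gamma/2)\Lambda/(\tau\ell)$ for small $\delta$. For $j\ge\tau\ell$ we have $\tilde f_j\ge\sqrt{\delta/2}$. Therefore
$$\tilde F\ge\sqrt{\frac\delta2}\,\frac{e^{-q(\tau\ell+1)}}q\ge\frac{\sqrt\delta\,\tau\ell}{2\Lambda}\,e^{-(1-\gamma/2)\Lambda}=\frac{\delta\tau\,e^{\gamma\Lambda/2}}{2\Lambda}\to\infty.\qquad∎$$

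### B.3 Survival

**Proof of Lemma 5.4.** Constants may depend on everything except $\eta$, time, and the small parameter $\zeta$ below. Write $D=D(x)$ and assume $\eta\lambda\le1$.

By induction, $|\theta_t|\le\max\{2,1/(\lambda\sqrt\delta)\}$ for AdamW and $|\theta_t|\le\max\{2,\sup\varphi/\lambda\}$ for SGD. Together with Lemma A.1, this gives $|U_t|\le C_1$ for all three methods.

Suppose $\theta_t\in[x,x+\zeta]$ with $\zeta\le1/2$. Then $t\ge1/(2C_1\eta)$, because $\theta_0=2$. Also $|\theta_s-x|\le\zeta+C_1\eta(t-s)$ for $s\le t$. Since $\varphi$ is Lipschitz and the moments have geometric weights, the true and frozen moments satisfy
$$|m_t-\bar m_t|+|v_t-\bar v_t|\le C_2(\zeta+\eta+\beta_2^t).$$
The map $(m,v)\mapsto m/(\sqrt v+\epsilon)$ is uniformly continuous on bounded sets. We can therefore fix $\zeta$ such that, for all small $\eta$,
$$\theta_t\in[x,x+\zeta]\quad\Longrightarrow\quad|U_t-\bar U_t|\le D/4 .$$
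For SGD this implication follows directly from the continuity of $\varphi$.

Suppose $\theta$ first falls below $x$ at time $T'$. Let $s$ be smallest with $\theta_t\in[x,x+\zeta]$ on $[s,T')$. Then $l=T'-s\ge\zeta/(C_1\eta)-1$ and $\sum_{s\le t<T'}U_t<0$. So the average of $\bar U_t$ over $[s,T')$ is below $D/4$.

Under (C), this average is $D-O(1/l)$, which is a contradiction for small $\eta$.

Under (I), choose $J$ such that $\bar U_t$ is uniformly within $D/8$ of a bounded function $\bar U'_t$ of $X_{t-J},\dots,X_t$. The variables $\xi_{t-J}=D/2-\bar U'_t$ have mean at most $-3D/8$ and are independent of the indicators before time $t-J$. Their sum over $t\in[s,T')$ is positive. For a fixed interval, Lemma A.2 bounds the probability of this by $(J+1)e^{-c'l}$ for some $c'>0$. Summing over $T'\le T$ and $l\ge\zeta/(C_1\eta)-1$ gives at most $Te^{-c/\eta}$ for small $\eta$. ∎

**The frozen Adam update.** Let
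$$r=\frac{\varphi(x)}{\lambda x}=\frac2{\rho(1+e^{x^2})},$$
and assume $r\ge2$. The frozen gradient is $\lambda x(1-rX_t)$. Put $\hat v_t=\bar v_t/(\lambda x)^2$ and $u_t=1/(\sqrt{\hat v_t}+\epsilon/(\lambda x))$. Then $\hat v_t\ge1$ and $u_t\le1$.

Suppose the latest firing at or before time $s+j$ is at time $s$. Then $\hat v_{s+j}=\beta_2^j\hat v_s+1-\beta_2^j$ lies in $[\beta_2^j\hat v_s,\hat v_s]$. So $u_s\le u_{s+j}\le e^{j/\tau}u_s$, and
$$\bar U_{s+j}\ge\big(r(1-\beta_1)\beta_1^j-1\big)u_{s+j}\ge r(1-\beta_1)\beta_1^j\,u_s-\min\{1,e^{j/\tau}u_s\}.\tag{7}$$

**Proof of Theorem 4.2.** Take $x=1$. Then $r>1/(2\rho)\ge\tau e^{P/\tau}>2$. Sum (7) over $0\le j<P$, using $1-\beta_1^P\ge1-e^{-P/\tau}$ and $\sum_{j<P}e^{j/\tau}\le\tau(e^{P/\tau}-1)$. This gives
$$P\,D(1)\ge u_s\,(1-e^{-P/\tau})\,(r-\tau e^{P/\tau})>0 .$$
Apply Lemma 5.4. ∎

**Proof of Theorem 4.4(b).** The choice of $x$ gives $r=1/((1+\gamma/2)\rho)$. For small $\delta$ we have $r-1\ge1/(2\rho)$ and $r\ge2$.

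Under (I), the time since the latest firing equals $j$ with probability $p(1-p)^j$. It is independent of the value of $u$ at that firing. Let $u$ have the law of $u_0$ given $X_0=1$, and let $\beta'=\beta_1/(1-\beta_1)$. Taking expectations in (7),
$$\frac{D(x)}p\ge\frac{r\,\mathbb Eu}{1+\beta'p}-\sum_{j\ge0}(1-p)^j\,\mathbb E\min\{1,e^{j/\tau}u\}.\tag{8}$$
By Lemma 5.4, it suffices to show that the right side is positive. Let $\bar p=(1+\gamma)(\rho+1/\tau)$.

*Case $p\ge\bar p$.* For small $\delta$, $\ \chi:=e^{1/\tau}-1\le(1+\gamma)/\tau$. Since $1-(1-p)e^{1/\tau}\ge p-\chi>0$, the sum in (8) is at most $\mathbb Eu/(p-\chi)$. So it is enough that
$$r(p-\chi)>1+\beta'p.$$
At $p=\bar p$, the left side is at least $(1+\gamma)/(1+\gamma/2)$ and the right side is $1+o(1)$. The inequality extends to larger $p$ because $r>\beta'$ for small $\delta$.

*Case $(1+\gamma)p_*\le p<\bar p$.* Now $\nu:=\Lambda/\ell<1$ and $p\ge(1+\gamma)\nu/\tau$. By (6), $\rho<\delta/\ell$, so $p\le2\delta$ for small $\delta$. Also $\sqrt\delta\,r\ge e^\ell/2\ge1$. Hence
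$$\mathbb E[\hat v_0\mid X_0=1]\le\delta r^2+pr^2+1\le4\delta r^2 .$$
Jensen's inequality and $\epsilon\le\lambda x$ give $r\,\mathbb Eu\ge1/(3\sqrt\delta)$. So the first term in (8) is at least $1/(4\sqrt\delta)$ for small $\delta$.

For the sum, note that $u\le1/(\sqrt\delta\,(r-1))\le2e^{-\ell}$, and that $\min\{1,y\}\le y^\nu$ for $y\ge0$. The sum is therefore at most
$$2e^{-\Lambda}\sum_{j\ge0}e^{-j\gamma\nu/\tau}\le\frac{2\sqrt\delta}\ell\Big(1+\frac{\tau\ell}{\gamma\Lambda}\Big)\le\frac{2\sqrt\delta}\ell+\frac4{\gamma\Lambda\sqrt\delta}=o\Big(\frac1{\sqrt\delta}\Big).$$
Thus $D(x)>0$ in both cases. ∎

### B.4 SGD and AdamW

**Proof of Theorem 4.5.** By (1),
$$M_{t+1}\le(1-\eta\lambda+\eta LX_t)M_t\le e^{\eta L(X_t-\rho)}M_t,$$
which gives the first claim. In the test problem,
$$D(x)=p\varphi(x)-\lambda x=\lambda x\Big(\frac{2p}{\rho(1+e^{x^2})}-1\Big).$$
The second claim follows from Lemma 5.4. ∎

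**Proof of Theorem 4.6.** The frozen gradient is $-X_t\varphi(x)$. So $-\bar m_t$ is nonnegative with mean $p\varphi(x)$, and $\sqrt{\bar v_t}\le\varphi(x)$. For $x\le1$ we have $\varphi(x)\ge Lx/2\ge\epsilon$. Hence
$$D(x)\ge\frac{p\,\varphi(x)}{\varphi(x)+\epsilon}-\lambda x\ge\frac p2-\frac p4>0,$$
and Lemma 5.4 applies. ∎

**Proof of Corollary 4.7.** Here $p=B/n$ and $\rho=2B\lambda$. So $2p/\rho=1/(n\lambda)\ge4>1+e$ and $p/(4\lambda)\ge1$. Theorems 4.5 and 4.6 therefore apply with $x=1$. For Adam, each neuron fires once per epoch and $P=n/B>K$. Apply the third claim of Theorem 4.1 with $\bar N=1$. ∎
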